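# The Action-Gap Theorem by Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

A greedy policy can be nearly optimal even when the action-value estimate behind it is inaccurate. Farahmand's action-gap theorem explains this by bounding the performance loss by a power of the $L_\infty$ or $L_p$ estimation error. We give a simpler proof. Once the states are sorted by their one-step loss, the accumulated loss $S$ satisfies $S\le c_g(S')^{1+\zeta}$, where $c_g$ and $\zeta$ are the action-gap parameters. Evaluating this inequality at the endpoint gives the $L_\infty$ bound, and integrating it gives every $L_p$ bound, with a smaller constant than the original. There is no split into small and large gaps and no parameter to tune. Finally, we apply the same argument to any finite action set and any distribution of gaps.

## 1 Introduction

This paper gives a short proof of the action-gap theorem of Farahmand [1, Theorem 1]. The theorem concerns two-action discounted Markov Decision Processes (MDPs) in which the gap between the two optimal action-values falls in $(0,t]$ with probability at most $c_gt^\zeta$. It bounds the performance loss of the policy that is greedy for an estimate $\hat Q$ by $O(\|\hat Q-Q^*\|_\infty^{1+\zeta})$ and by $O(\|\hat Q-Q^*\|_p^{p(1+\zeta)/(p+\zeta)})$.

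The idea of our proof is already visible with finitely many states. Let state $k$ have probability $w_k$, and let $\Delta_k$ be the value lost by taking the greedy action there once. This is either zero or the gap. Number the states so that $\Delta_1\le\dots\le\Delta_n$, and put $S_k=\sum_{j\le k}w_j\Delta_j$. Every state that contributes to $S_k$ has its gap in $(0,\Delta_k]$, so $S_k\le c_g\Delta_k^{1+\zeta}$. For $k=n$, this is the $L_\infty$ estimate. Moreover,

$$
S_n^2=\sum_k(S_k^2-S_{k-1}^2)\le 2\sum_k S_k\,w_k\Delta_k\le 2c_g\sum_k w_k\Delta_k^{2+\zeta},
$$

which is the $L_p$ estimate for $p=2+\zeta$. Other powers of $S_n$ give the other values of $p$.

The earlier proofs come from classification. The argument in [1] adapts the comparison lemmas of Audibert and Tsybakov [2, Lemmas 5.1 and 5.2]. It treats $L_\infty$ and $L_p$ separately. For $L_p$, it splits the states at a gap threshold, applies Hölder's inequality to both parts and Markov's inequality to one, and then tunes the threshold. The shortest earlier route that we know uses a pointwise estimate of Bartlett et al. [3] in place of these inequalities, but it still splits and tunes. We compare with that route after the proof.

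Related bounds for several actions were obtained by Qian and Murphy [4, Theorem 3.1] for one-stage problems with $p=2$, and by Hu et al. [5] for discounted MDPs and all $p$, under a margin condition on the occupancy measures. Kolomeytsev [6] has recently studied action gaps for deep $V$-learning.

Our tools are classical. The reduction to one-step losses is the performance difference identity of Kakade and Langford [7] followed by a change of measure, as in [1]. The pointwise comparison of the one-step loss with the estimation error is also in [1, 2]. The integral of a sorted function is the generalized Lorenz curve (Shorrocks [8]), and expanding a power of a sum along its partial sums is familiar from work on Hardy's inequality (Davies and Petersen [9]). Our contribution is to read the action-gap assumption as a differential inequality for this curve, which we have not seen done elsewhere. None of the cited results is assumed below.

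Section 2 fixes the notation. Section 3 proves the action-gap theorem (Theorem 1). Section 4, which is not needed for that proof, removes the restrictions to two actions and to polynomial gap bounds (Theorem 2).

## 2 Notations

We work in the setting of [1]. An MDP has a measurable state space $\mathcal X$, a finite action set $\mathcal A$, a transition kernel $P$, a bounded measurable mean reward $r$, and a discount factor $0\le\gamma<1$. A policy is a measurable map $\pi:\mathcal X\to\mathcal A$. We write $r^\pi(x)=r(x,\pi(x))$ and $(P^\pi f)(x)=\int f(y)P(dy|x,\pi(x))$, so that the value function of $\pi$ is $V^\pi=\sum_{m\ge0}(\gamma P^\pi)^mr^\pi$.

The optimal value and action-value functions are bounded and satisfy

$$
V^*(x)=\max_aQ^*(x,a),\qquad Q^*(x,a)=r(x,a)+\gamma\int V^*(y)P(dy|x,a).
$$

A policy is *greedy* for $Q$ if it selects a maximizer of $Q(x,\cdot)$ at every $x$. We fix a policy $\pi^*$ that is greedy for $Q^*$.

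For a probability measure $\mu$ on $\mathcal X$, we write $\mu f=\int f\,d\mu$. For $1\le p<\infty$, the norms of functions on $\mathcal X$ and on $\mathcal X\times\mathcal A$ are given by

$$
\|f\|_{p,\mu}^p=\mu|f|^p,\qquad \|Q\|_{p,\mu}^p=\frac1{|\mathcal A|}\sum_a\|Q(\cdot,a)\|_{p,\mu}^p .
$$

The supremum norm is $\|\cdot\|_\infty$. We use the convention $0^0=1$.

## 3 Action-Gap Theorem

Let $\mathcal A=\{1,2\}$, and fix two probability measures on $\mathcal X$: an evaluation distribution $\rho$ and a reference distribution $\rho^*$. In [1], $\rho^*$ is the stationary distribution of $\pi^*$, but the proof does not use stationarity. The *performance loss* and the *action-gap function* are

$$
\mathrm{Loss}(\pi;\rho)\triangleq\rho(V^*-V^\pi),\qquad \mathbf g(x)\triangleq|Q^*(x,1)-Q^*(x,2)|.
$$

The following assumption and definition are those of [1].

**Assumption A1 (Action-Gap).** For some $c_g>0$ and $\zeta\ge0$, the inequality $\rho^*(0<\mathbf g\le t)\le c_gt^\zeta$ holds for every $t>0$.

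**Definition 1 (Concentrability).** *Let $c(m;\pi)$ be the essential supremum of the density of $\rho(P^\pi)^m$ with respect to $\rho^*$, or $\infty$ if there is no such density. Set*

$$
C(\rho,\rho^*)\triangleq\sup_\pi\sum_{m\ge0}\gamma^mc(m;\pi).
$$

**Theorem 1.** *Suppose that a two-action MDP satisfies Assumption A1 and that $C(\rho,\rho^*)<\infty$. Let $\hat\pi$ be greedy for a measurable function $\hat Q:\mathcal X\times\mathcal A\to\mathbb R$. Then*

$$
\mathrm{Loss}(\hat\pi;\rho)\le 2^{1+\zeta}\,c_g\,C(\rho,\rho^*)\,\|\hat Q-Q^*\|_\infty^{1+\zeta}.
$$

*For $1\le p<\infty$ and $q\triangleq\frac{p+\zeta}{1+\zeta}$, we also have*

$$
\mathrm{Loss}(\hat\pi;\rho)\le q^{1/q}\,2^{\frac{p(1+\zeta)}{p+\zeta}}\,c_g^{\frac{p-1}{p+\zeta}}\,C(\rho,\rho^*)\,\|\hat Q-Q^*\|_{p,\rho^*}^{\frac{p(1+\zeta)}{p+\zeta}}.
$$

*Proof.* Let $\Delta(x)=V^*(x)-Q^*(x,\hat\pi(x))\ge0$ be the one-step loss. Since $\Delta=V^*-\gamma P^{\hat\pi}V^*-r^{\hat\pi}$, the series $\sum_m(\gamma P^{\hat\pi})^m\Delta$ telescopes to $V^*-V^{\hat\pi}$. Hence

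$$
\mathrm{Loss}(\hat\pi;\rho)=\sum_{m\ge0}\gamma^m\rho(P^{\hat\pi})^m\Delta\le C(\rho,\rho^*)\,\rho^*\Delta. \tag{1}
$$

Put $\varepsilon=\hat Q-Q^*$. Where $\Delta(x)>0$, the actions $\hat\pi(x)$ and $\pi^*(x)$ differ, and greediness gives

$$
\mathbf g(x)=\Delta(x)\le\varepsilon(x,\hat\pi(x))-\varepsilon(x,\pi^*(x))\le|\varepsilon(x,1)|+|\varepsilon(x,2)|. \tag{2}
$$

Thus $\|\Delta\|_\infty\le2\|\varepsilon\|_\infty$ and, by convexity of $t\mapsto t^p$, $\|\Delta\|_{p,\rho^*}\le2\|\varepsilon\|_{p,\rho^*}$.

Now sort $\Delta$, that is, take its quantile function $z(u)=\inf\{t\ge0:\rho^*(\Delta\le t)\ge u\}$ on $[0,1]$. It is bounded and nondecreasing. For $t\ge0$, we have $z(u)\le t$ exactly when $u\le\rho^*(\Delta\le t)$, so $z$ has the same distribution under Lebesgue measure as $\Delta$ has under $\rho^*$. Therefore

$$
S(u)\triangleq\int_0^uz(v)\,dv\;\le\;z(u)\,\rho^*\big(0<\Delta\le z(u)\big)\;\le\;c_g\,z(u)^{1+\zeta}, \tag{3}
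$$

where the last step is Assumption A1, because $\Delta=\mathbf g$ wherever $\Delta>0$. Note that $S(1)=\rho^*\Delta$.

**$L_\infty$ bound:** Take $u=1$ in (3), use $z(1)\le\|\Delta\|_\infty\le2\|\varepsilon\|_\infty$, and substitute in (1).

**$L_p$ bound:** The function $S$ is Lipschitz with $S'=z$ almost everywhere, and $q\ge1$. By the fundamental theorem of calculus, (3), and $(1+\zeta)(q-1)=p-1$,

$$
S(1)^q=q\int_0^1S^{q-1}z\,du\;\le\;q\,c_g^{q-1}\int_0^1z^p\,du=q\,c_g^{q-1}\|\Delta\|_{p,\rho^*}^p. \tag{4}
$$

Take $q$-th roots, use $\|\Delta\|_{p,\rho^*}\le2\|\varepsilon\|_{p,\rho^*}$, and substitute in (1). $\square$

Theorem 1 of [1] is the same statement with $2$ in place of $q^{1/q}$. Since $q^{1/q}\le e^{1/e}<1.45$, we recover it in full, including the cases $\zeta=0$ and $p=1$. The new factor equals $1$ at $p=1$ and tends to $1$ as $p\to\infty$. The $L_p$ constant therefore converges to the $L_\infty$ constant, whereas the original converges to twice that value.

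We now compare this proof with the shortest form of the threshold argument, which also needs (1) and (2). In the manner of Bartlett et al. [3], one introduces a threshold $t>0$, bounds $\Delta$ by $t$ on $\{0<\Delta\le t\}$, and bounds it by $t^{1-p}\Delta^p$ on $\{\Delta>t\}$. This gives

$$
\rho^*\Delta\le c_gt^{1+\zeta}+t^{1-p}\|\Delta\|_{p,\rho^*}^p. \tag{5}
$$

One then solves for a good $t$ and substitutes it back. Our proof keeps only the estimate for small losses, which is (3) and is needed for the $L_\infty$ bound in any case. At the cost of introducing the quantile function, the split, the estimate for large losses, and the choice of $t$ are all replaced by the identity $(S^q)'=qS^{q-1}S'$.

Using an identity also improves the constant, so (4) is not (5) with a hidden choice of threshold. To see this, let $p>1$, $B^q=c_g^{q-1}\|\Delta\|_{p,\rho^*}^p>0$, and $h=c_gt^{1+\zeta}$. The right-hand side of (5) is $h+B^qh^{1-q}$, whose minimum is $(\frac q{q-1})^{1-1/q}\,q^{1/q}B$. This is strictly larger than the bound $q^{1/q}B$ given by (4).

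## 4 Application of Sorting to General Action Gaps

Since no threshold has to be computed, the argument does not depend on the polynomial form of Assumption A1. It does not depend on the number of actions either.

Let $\mathcal A$ be any finite set with at least two elements. As in Hu et al. [5], let $\mathbf g(x)$ be the smallest positive value of $V^*(x)-Q^*(x,a)$ over $a\in\mathcal A$, or zero if all actions are optimal. With $\varepsilon=\hat Q-Q^*$ as before, define

$$
G(t)\triangleq\rho^*(0<\mathbf g\le t),\qquad D(x)\triangleq\max_a\varepsilon(x,a)-\min_a\varepsilon(x,a).
$$

**Theorem 2 (General Action Gaps).** *Suppose that a finite-action MDP has $C(\rho,\rho^*)<\infty$, and let $\hat\pi$ be greedy for a measurable function $\hat Q$. Then, for every real $q\ge1$,*

$$
\mathrm{Loss}(\hat\pi;\rho)\le C(\rho,\rho^*)\left[q\int_{\mathcal X}D^q\,G(D)^{q-1}\,d\rho^*\right]^{1/q}.
$$

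*Proof.* Define $\Delta$, $z$, and $S$ as before. Inequality (1) is unchanged, and greediness gives $\Delta\le D$. Wherever $\Delta>0$, we have $0<\mathbf g\le\Delta$. The first inequality of (3) therefore gives $S\le z\,G(z)$, and so

$$
(\rho^*\Delta)^q=q\int_0^1S^{q-1}z\,du\le q\int_{\mathcal X}\Delta^qG(\Delta)^{q-1}d\rho^*\le q\int_{\mathcal X}D^qG(D)^{q-1}d\rho^*.
$$

The last step holds because $G$ is nondecreasing. Take $q$-th roots and substitute in (1). $\square$

If $G(t)\le c_gt^\zeta$ and $q=\frac{p+\zeta}{1+\zeta}$, the integrand is at most $c_g^{q-1}D^p$. Since $D^p\le2^{p-1}\sum_a|\varepsilon(\cdot,a)|^p$, the $L_p$ bound of Theorem 1 holds for any finite action set with the extra factor $(|\mathcal A|/2)^{1/q}$. The exponent agrees with those in [4, 5].

## 5 Conclusion

We derived both parts of the action-gap theorem from one inequality between the sorted one-step loss and its integral. The proof has no free parameter, improves the $L_p$ constant of [1], and carries over to finite action sets with arbitrary gap distributions.

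The dynamics enter only through (1). It would be interesting to know whether sorting also helps when the densities in Definition 1 are unbounded and only their distributions are controlled.
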